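# Sharp Asymptotic Bounds for the Mean and the Median of the Maximum of Exponentially Many Sign Flip Scores, and Applications to False Discoveries and Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $d$ iid copies of a symmetric random variable $Y$ and test $n$ arbitrary $\pm1$ contrasts by sign flipping. Each test gives a standard normal score, but the scores are dependent and need not be jointly normal. We assume that $|Y|$ has at least two nonzero support points and that $\log n\sim Rd$, where $0<R<P(Y\ne0)\log2$. Nothing is assumed about the contrasts, and $Y$ may take finitely many values.

We prove that, with high probability, two contrasts with extreme scores are either almost identical or have the same overlap as in a random design. It follows that the number of false discoveries is asymptotically mixed compound Poisson. The mean and the median of the largest score exceed their iid values by at most $o(1/\sqrt{\log n})$.

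As an application, random codes attain the maximal code size at a fixed error probability, up to a factor $1+o(1)$, on every binary input symmetric channel whose log likelihood ratio is finite and has at least two nonzero magnitudes. A separate argument covers the binary erasure channel. The binary symmetric channel is not covered.

**Key words:** maximum, mean, median, maximal dependence, sign flip test, false discovery, random coding

**MSC:** 60G70, 62E20, 94A24

## 1 Introduction

Let $X_{(n)}$ be the maximum of $n$ standard normal variables. In the iid case, DasGupta, Lahiri and Stoyanov (2014) give bounds and expansions for its mean and median. Their Proposition 5.1 says that

$$E[X_{(n)}]=\Phi^{-1}(1-e^{-\gamma}/n)+o(1/\sqrt{\log n}),\tag{1}$$

where $\gamma$ is Euler's constant, and their Theorem 5.4 gives a Poisson limit for the number of false discoveries. They leave dependent situations open. They also compare their bounds with the maximally dependent variables of Lai and Robbins (1976), for which the extreme events are disjoint and $\gamma$ in (1) is replaced by 1.

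This comparison raises a question. If all the scores are computed from one sample, can a clever design move the constant from $\gamma$ toward 1? Perfect codes show that it sometimes can (Example 2.1). For exponentially many scores, this is closely tied to the question of whether a structured code can beat a random code in the constant term of its size.

Much is known for jointly normal scores. Berman (1964) obtained the iid limit under decay of correlations. Šidák (1967) and Mulgund (2026) gave sharp comparisons for arbitrary correlations. Hoehner and Kur (2026) used Šidák's inequality to show that random antipodal spherical caps cover almost optimally when $\log n=o(\sqrt d)$. A related comparison for smooth scores, based on a Brownian approximation, appears in arXiv:2612.31389. For nonnormal data, Clarke and Hall (2009) and Hall and Wang (2010) studied exceedances under structural assumptions on the dependence.

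Our main interest is in discrete data with $\log n$ of order $d$. Here normal approximation fails, and a single observation moves an extreme score by as much as the typical gap between extremes. We show that, under the two assumptions in the abstract, every design satisfies

$$E[X_{(n)}]\le\sqrt{2\log n}-\frac{\log\log n+\log4\pi-2\gamma}{2\sqrt{2\log n}}+o\Big(\frac1{\sqrt{\log n}}\Big).$$

In coding theory, Polyanskiy, Poor and Verdú (2010) determined the logarithm of the maximal code size for the binary erasure channel up to $O(1)$. Moulin (2017) bounded the constant term for regular memoryless channels, leaving a gap of one nat for weakly symmetric channels and typically a few nats for others. The gap for the power constrained Gaussian channel was recently narrowed in arXiv:2612.29212. Theorem 5.1 closes the gap for our class of channels.

The main new ingredient is a four point inequality for the functions $s\mapsto\log(1+s\tau)$ (Lemma 7.2). It supplies a perturbation of the law of the data that preserves the expected log likelihood of a given contrast, and moves that of any group of competitors in a known direction. Such a perturbation can have only a small effect, and this excludes competitors at intermediate distances.

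Two other ideas are borrowed. Removing one observation at a time is the cavity method, used in coding by Méasson, Montanari, Richardson and Urbanke (2009). Deducing Poisson structure from invariance under independent motions goes back to Liggett (1978), and was applied to Gaussian extremes by Biskup and Louidor (2016).

Sections 2 to 5 state the results, and Section 6 describes their limits. The proofs are collected in Section 7.

## 2 A Dichotomy for the Extreme Scores

Let $Y_1,\dots,Y_d$ be iid copies of a real symmetric random variable $Y$ with a fixed law $\mu$. Write $\mathbf Y=(Y_k)$ and $|\mathbf Y|=(|Y_k|)$. A *design* is any list of words $c_1,\dots,c_n\in\{-1,1\}^d$. Put

$$S_m=\sum_{k=1}^dc_{mk}Y_k,\qquad q_{mj}=\frac1d\sum_{k=1}^dc_{mk}c_{jk}.$$

We call $q_{mj}$ the *overlap* of the words $m$ and $j$.

Let $S^*$ be the sum of the $|Y_k|$ with fresh fair signs, and let $P^*$ denote probability over those signs. With independent uniform variables $V_m$ on $(0,1)$, the sign flip $p$-values and their normal scores are

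$$U_m=P^*(S^*>S_m)+V_mP^*(S^*=S_m),\qquad X_m=\Phi^{-1}(1-U_m).$$

Given $|\mathbf Y|$, each $X_m$ is exactly standard normal. If the words are drawn independently and uniformly, the $X_m$ are iid.

**Example 2.1.** Let $|Y|\equiv1$ and let the design be a Hamming code. Then $U_m\le1/n$ means that $c_m$ differs from $\mathbf Y$ in at most one place. These events partition the sample space, as in the construction of Lai and Robbins.

We let $d\to\infty$ under the following assumptions.

**(A1)** The support of $|Y|$ contains at least two points of $(0,\infty)$.

**(A2)** $d^{-1}\log n\to R$, where $0<R<P(Y\ne0)\log2$.

The sequence of designs is arbitrary, so our conclusions are uniform over designs. The function

$$I(\theta)=E[(1+\tanh\theta Y)\log(1+\tanh\theta Y)]$$

increases strictly and continuously from 0 to $P(Y\ne0)\log2$. Define $\theta>0$ and $q\in(0,1)$ by $I(\theta)=R$ and $q=E[\tanh^2\theta Y]$.

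**Theorem 2.1.** *Assume (A1) and (A2), and fix $\lambda,\epsilon>0$. With probability tending to one, every pair $m,j$ with $U_m,U_j\le\lambda/n$ satisfies*

$$|q_{mj}-q|<\epsilon\quad\text{or}\quad q_{mj}>1-\epsilon.$$

**Comment:** The design may contain very many pairs with other overlaps, and the expected number of such pairs among the extremes need not be small. The theorem concerns only the probability of seeing one.

## 3 The Number of False Discoveries

For fixed $\lambda>0$, let $F=F_\lambda=\#\{m:U_m\le\lambda/n\}$. Since every hypothesis is null, $F$ counts false discoveries, and $E[F]=\lambda$.

Let $\mathcal M_\lambda$ be the class of laws of $\sum_{j\ge1}jN_j$, where the $N_j$ are conditionally independent Poisson variables with random means $\Lambda_j$ satisfying $E[\sum_jj\Lambda_j]\le\lambda$.

**Theorem 3.1.** *Assume (A1) and (A2). The total variation distance from the law of $F$ to $\mathcal M_\lambda$ tends to zero. The same holds in probability for the conditional law of $F$ given $|\mathbf Y|$. If $\max_{m\ne j}q_{mj}$ stays bounded away from 1, one may take $\Lambda_j=0$ for $j\ge2$.*

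**Corollary 3.1.** *Under (A1) and (A2),*

$$P(F=0\mid|\mathbf Y|)\ge e^{-\lambda}-o_p(1).\tag{2}$$

*Moreover, $F\stackrel{\mathcal L}{\Rightarrow}Poi(\lambda)$ if and only if $P(F=0)\to e^{-\lambda}$.*

Thus the cutoff calibrated for independent tests controls the familywise error asymptotically, whatever the design.

## 4 Bounds on the Mean and the Median of $X_{(n)}$

**Theorem 4.1.** *Under (A1) and (A2),*

$$E[X_{(n)}]\le\Phi^{-1}\Big(1-\frac{e^{-\gamma}}n\Big)+o\Big(\frac1{\sqrt{\log n}}\Big),$$

$$\mathrm{med}(X_{(n)})\le\Phi^{-1}\Big(1-\frac{\log2}n\Big)+o\Big(\frac1{\sqrt{\log n}}\Big).$$

*Neither $e^{-\gamma}$ nor $\log2$ can be replaced by a larger constant.*

Table 1 gives the limits of $n(1-\Phi(\cdot))$ at the mean and at the median.

**Table 1**

| Scores | Mean | Median |
|---|---|---|
| Independent | $e^{-\gamma}=0.561$ | $\log2=0.693$ |
| Extremal design under (A1), (A2) | $e^{-\gamma}=0.561$ | $\log2=0.693$ |
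| Maximally dependent | $e^{-1}=0.368$ | $1/2$ |

## 5 Application to Channel Coding

Consider the memoryless channel which, on input $c\in\{-1,1\}$, returns an output with law $(1+c\tanh y)\mu(dy)$. Every binary input symmetric channel with a finite log likelihood ratio reduces to this form, with $2y$ equal to that ratio. The capacity is $I(1)$. Examples satisfying (A1) include binary signalling in Gaussian noise followed by a symmetric threshold quantizer with four or more levels.

Fix $0<\varepsilon<1$. Let $n^*(d,\varepsilon)$ be the largest size of a code of length $d$ with average error probability at most $\varepsilon$. Let $\bar n(d,\varepsilon)$ be the largest $n$ for which $n$ independent uniform words, under maximum likelihood decoding, have expected error probability at most $\varepsilon$. Clearly $n^*\ge\bar n$. Computing $\bar n$ involves no optimization over codes; see (13).

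**Theorem 5.1.** *For the above channel under (A1), and also for the binary erasure channel with erasure probability in $(0,1)$,*

$$\log n^*(d,\varepsilon)=\log\bar n(d,\varepsilon)+o(1).$$

The erasure channel does not satisfy (A1). For it we use the following substitute for (2).

**Proposition 5.1.** *Let $t\to\infty$ and $d-t\to\infty$, with $\lambda=n2^{-t}$ bounded. Choose $t$ of the $d$ coordinates uniformly and give them fair signs. For any design, the probability that no word matches all these signs is at least $e^{-\lambda}-o(1)$.*

## 6 Other Possibilities

Assumption (A1) provides the four points needed in Lemma 7.2. I have not been able to treat $|Y|$ with a single nonzero value. This leaves out the binary symmetric channel, with or without erasures. I expect Theorem 5.1 to hold there too, but nothing below proves it. The results are also asymptotic, and explicit fixed $n$ versions of (2) would be useful.

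## 7 Proofs

### 7.1 Two Lemmas

Throughout, $d$ is large, and $c,C$ are positive constants that do not depend on $d$ or on the design. Choose any $\theta_d\to\theta$ with $\log n=dI(\theta_d)+O(\sqrt d)$. Put $\ell(s)=\log(1+s)$ and

$$T_k=\tanh\theta_dY_k,\quad L_m=\prod_k(1+c_{mk}T_k),\quad\xi_m=\log\frac{\sqrt d\,L_m}n,\quad\mathcal T_x=\{m:\xi_m\ge-x\}.$$

Let $dP_m=L_m\,dP$. Under $P_m$, the variables $s_k=c_{mk}T_k$ are iid with law $\nu(ds)=(1+s)P(T_1\in ds)$. Their mean tends to $q$, and $\ell(s_k)$ has mean $I(\theta_d)$. The law of $|\mathbf Y|$ is the same under $P_m$ as under $P$.

Given $|\mathbf Y|$, $\xi_m$ is an increasing affine function of $S_m$. Let $\zeta$ be the largest number with $P(\xi_1\ge\zeta\mid|\mathbf Y|)\ge\lambda/n$. Then, for some $v$ depending on $|\mathbf Y|$, almost surely

$$\{U_m\le\lambda/n\}=\{\xi_m>\zeta\}\cup\{\xi_m=\zeta,\ V_m\le v\}.\tag{3}$$

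**Lemma 7.1.** *(a) For all $x$, $P_m(x\le\xi_m\le x+1)\le C/\sqrt d$. This remains true if one factor of $L_m$ is omitted. Consequently,*

$$\sum_mP(x\le\xi_m\le x+1)\le Ce^{-x}.\tag{4}$$

*(b) For each $\delta>0$ there is an $x$ with $P(\zeta\ge-x)\ge1-\delta$ for all large $d$.*

*Proof.* The function $(1+s)|\ell(s)|^3$ is bounded on $(-1,1)$, and the variance of $\ell(s_k)$ is bounded below. So the first bound follows from the Berry-Esseen theorem. It implies (4), because $dP=(\sqrt d/n)e^{-\xi_m}dP_m$.

For (b), condition on $|\mathbf Y|$ under $P_1$. Then $\xi_1$ is a sum of independent variables with bounded third moments. Its conditional mean is $O_p(\sqrt d)$, and its conditional variance lies in $[cd,Cd]$ with probability tending to one. By Berry-Esseen there is $\kappa=\kappa(\delta)>0$ such that, for fixed $x>0$ and large $d$, with probability at least $1-\delta$,

$$nP(\xi_1\ge-x\mid|\mathbf Y|)\ge\sqrt d\,P_1(-x\le\xi_1\le0\mid|\mathbf Y|)\ge\kappa x-C.$$

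The right side exceeds $\lambda$ for large $x$. ∎

By (A1), there are $a<1$ and intervals $J_1<J_2<J_3<J_4$ in $[-a,a]$, depending on $d$, whose mutual distances and $\nu$-measures are bounded below.

**Lemma 7.2.** *There is a function $\alpha$, supported in $[-a,a]$, such that $|\alpha|\le C$,*

$$\int\alpha\,d\nu=\int\alpha\ell\,d\nu=0,\qquad\int\alpha\ell^2d\nu=1,$$

*and*

$$\int\alpha(s)\ell(s\tau)\,\nu(ds)\ge c\,\tau^2(1-\tau)\quad\text{for all }\tau\in[-1,1].$$

*Proof.* The operator $\mathcal Df=((1+s)f')''$ annihilates $1$, $s$ and $\ell$. Direct differentiation gives

$$\mathcal D\ell^2=-\frac2{(1+s)^2},\qquad\mathcal D[\ell(s\tau)]=-\frac{2\tau^2(1-\tau)}{(1+s\tau)^3}.$$

Take one point $p_i$ in each $J_i$. By Rolle's theorem, a nonzero combination of $1,s,\ell,\ell^2$ has at most three zeros. So any $f$ is interpolated at the $p_i$ by a unique such combination. Write its coefficient of $\ell^2$ as $[f]=\sum_i\alpha_if(p_i)$. The $\alpha_i$ are bounded, by compactness.

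We have $[1]=[\ell]=0$ and $[\ell^2]=1$. Rolle's theorem, applied to $f$ minus its interpolant, shows that $[f]=\mathcal Df/\mathcal D\ell^2$ at some point of $[-a,a]$. Hence $[\ell(\cdot\,\tau)]\ge c\tau^2(1-\tau)$.

Finally, draw the $p_i$ independently from $\nu(\cdot\mid J_i)$ and average the signed measure $\sum_i\alpha_i\delta_{p_i}$. The result has a bounded density $\alpha$ with respect to $\nu$. ∎

### 7.2 Proof of Theorem 2.1

Fix $m$ and one of the two intervals $[-1,q-\epsilon]$ and $[q+\epsilon,1-\epsilon]$. Let $\mathcal J$ be the set of $j$ with $q_{mj}$ in that interval, and suppose it is not empty. Put

$$\xi=\xi_m,\qquad W=\log\sum_{j\in\mathcal J}e^{\xi_j},\qquad z=(\xi,W),\qquad\rho(z)=\sqrt{1+\xi^2+W^2},$$

and let $D=d^{1/10}$. We shall show that $z$ is unlikely to be near the origin. Constants may depend on $\epsilon$, but not on $m$.

**Step 1: Removing one coordinate.** Let $\xi_j^k$ and $z^k$ be defined like $\xi_j$ and $z$, with the $k$th factor of every $L_j$ omitted. Let $\tau_k\in[-1,1]$ be the average of $c_{mk}c_{jk}$ over $j\in\mathcal J$, with weights $e^{\xi_j^k}$. Then

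$$z=z^k+h(s_k,\tau_k),\qquad h(s,\tau)=(\ell(s),\ell(s\tau)),$$

and $(z^k,\tau_k)$ is independent of $s_k$ under $P_m$. Write

$$Q[f]=d^{-1/2}\sum_kE_m[f(z^k,\tau_k)].$$

By Lemma 7.1(a), $Q$ gives mass at most $C$ to each strip $x\le\xi\le x+1$.

Let $\beta$ be bounded with $\int\beta\,d\nu=0$, and let $\Psi$ be bounded and vanish for $|\xi|>4D$. By independence, the Cauchy-Schwarz inequality and Lemma 7.1(a),

$$\Big|Q\Big[\int\beta(s)\Psi(z+h(s,\tau))\,\nu(ds)\Big]\Big|=\frac1{\sqrt d}\Big|E_m\Big[\Psi(z)\sum_k\beta(s_k)\Big]\Big|\le C\|\Psi\|_\infty d^{-1/5}.\tag{5}$$

**Step 2: A convex test function.** Let $\chi\ge0$ be smooth, equal to 1 on $[-2,2]$ and zero outside $[-3,3]$. Let $\psi$ be smooth and nondecreasing, with $\psi(u)=u$ on $[-6,6]$ and $\psi'$ compactly supported. Put

$$\Psi(z)=D\,\chi(\xi/D)\,\psi\big((\rho+2W)/D\big).$$

This function is nondecreasing in $W$ everywhere, and $\|\Psi\|_\infty\le CD$. It equals $\rho+2W$ where $\rho\le2D$, and its second derivatives are $O(1/D)$ where $\rho\ge D/2$. We bound

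$$A(z,\tau)=\int\alpha(s)\Psi(z+h(s,\tau))\,\nu(ds)$$

from below by Taylor's formula. Note that $h$ is bounded on the support of $\alpha$. By Lemma 7.2, the constant term and the term in $\partial_\xi\Psi$ vanish, and the term in $\partial_W\Psi$ is nonnegative. So, for $\rho>D$,

$$A\ge-(C/D)1_{\{|\xi|\le4D\}}.$$

For $\rho\le D$ we have $\partial_W\Psi\ge1$. The second derivatives are $O(1/\rho)$ and the third are $O(1/\rho^2)$. Since $\ell(s\tau)-\tau\ell(s)$ vanishes at $\tau=0$ and $\tau=1$,

$$h(s,\tau)=\ell(s)(1,\tau)+O(|\tau|(1-\tau)).$$

The second derivative of $\rho$ in the direction $(1,\tau)$ is

$$H=\frac{1+\tau^2+(W-\tau\xi)^2}{\rho^3}.$$

Therefore, for $\rho\le D$,

$$A\ge c\tau^2(1-\tau)+\frac H2-\frac{C|\tau|(1-\tau)}\rho-\frac C{\rho^2}\ge\frac c2\tau^2(1-\tau)+\frac H2-\frac{C'}{\rho^2}.$$

The strip bound gives $Q[\rho^{-2}]\le C$ and $Q[1_{\{|\xi|\le4D\}}]\le CD$. Also $|Q[A]|\le C$ by (5). Hence

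$$Q\big[(\tau^2(1-\tau)+H)1_{\{\rho\le D\}}\big]\le C.\tag{6}$$

**Step 3: Using the overlaps.** Choose $a'<1$ with $\nu(|s|>a')\le\epsilon/16$ for all large $d$. Call $k$ *regular* if $|s_k|\le a'$. Outside an event of $P_m$-probability $e^{-cd}$, at most $\epsilon d/8$ indices are irregular and $|d^{-1}\sum_ks_k-q|\le\epsilon/4$. We work outside that event.

The average of $q_{mj}$ over $\mathcal J$, with weights $e^{\xi_j}$, is

$$\bar q=\frac1d\sum_k\frac{s_k+\tau_k}{1+s_k\tau_k}.$$

It lies in our chosen interval, so $|\bar q-q|\ge\epsilon$ and $1-\bar q\ge\epsilon$. A regular summand differs from $s_k$ by at most $C|\tau_k|$, and from 1 by at most $C(1-\tau_k)$. With the Cauchy-Schwarz inequality, this gives

$$\frac1d\sum_{k\text{ regular}}\tau_k^2\ge c,\qquad\frac1d\sum_{k\text{ regular}}(1-\tau_k)^2\ge c.\tag{7}$$

Next, the identities

$$\tau(W-\xi)=\tau(W-\tau\xi)-\tau(1-\tau)\xi,\qquad(1-\tau)W=(1-\tau)(W-\tau\xi)+\tau(1-\tau)\xi$$

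show that

$$\tau^2(1-\tau)+H\ge\frac c{\rho^3}\Big[\tau^2\big(1+(W-\xi)^2\big)+(1-\tau)^2(1+W^2)\Big].$$

Apply this at $(z^k,\tau_k)$ for regular $k$. As $|z-z^k|\le C$, we may replace $z^k$ by $z$ on the right, at the cost of a constant factor. Now average over regular $k$, and use (7) and $1+W^2+(W-\xi)^2\ge c\rho^2$. The average is at least $c/\rho(z)$. Thus (6) yields

$$\sqrt d\,E_m\big[\rho(z)^{-1}1_{\{\rho(z)\le D/2\}}\big]\le C.\tag{8}$$

**Step 4: Mass near the origin.** Such mass must spread along a cone, where it contributes to (8) on every dyadic scale. To make this precise, extend $Q$ by drawing independent $s^+\sim\nu(\cdot\mid J_4)$ and $s^-\sim\nu(\cdot\mid J_1)$. Set $z^\pm=(\xi^\pm,W^\pm)=z+h(s^\pm,\tau)$. There are constants $c_0,b>0$ with

$$c_0\le\xi^+-\xi^-\le C,\qquad|W^+-W^-|\le b(\xi^+-\xi^-).$$

Use (5) with $\beta=1_{J_i}/\nu(J_i)-1$ for $i=1,4$. If $|f|\le1$ and $f$ vanishes for $|\xi|>4D$, we get

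$$Q[f(z^\pm)]=\sqrt d\,E_m[f(z)]+O(d^{-1/5}).\tag{9}$$

Let $w=\log d$ and $|x_0|\le w$. Define

$$B=\{x_0\le\xi<x_0+c_0,\ |W|\le w\},\qquad\Gamma=\{\xi\ge x_0,\ |W|\le w+b(\xi-x_0)\}.$$

Let $f=0$ outside $\Gamma$, and on $\Gamma$ let

$$f(z)=\Big(1-\frac{20}{\log d}\log\Big(1+\frac{\xi-x_0}w\Big)\Big)^+.$$

If $z^-\in\Gamma$, then $z^+\in\Gamma\setminus B$. Wherever $f>0$, we have $\rho\le C(w+\xi-x_0)\le D/2$. Also $f\ge1/2$ on $B$. Treating the cases $z^-\in\Gamma$ and $z^-\notin\Gamma$ separately, we obtain

$$f(z^+)-f(z^-)\ge\frac121_B(z^+)-\frac C{\log d}\,\frac{1_{\{\rho(z^-)\le D/2\}}}{\rho(z^-)}.$$

Apply $Q$, and use (9) on each term and then (8). The result is

$$\sqrt d\,P_m(z\in B)\le C/\log d.\tag{10}$$

**Step 5: Conclusion.** Fix $x$. Since $E[\sum_je^{\xi_j}]=\sqrt d$, we have $\sum_je^{\xi_j}\le d$ except with probability $d^{-1/2}$. In that case, if $m\in\mathcal T_x$ and $\mathcal J$ meets $\mathcal T_x$, then both $\xi$ and $W$ lie in $[-x,w]$.

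Cover this square by consecutive boxes $B$, and use (10) and $dP=(\sqrt d/n)e^{-\xi}dP_m$. The square has $P$-probability at most $Ce^x/(n\log d)$. Summing over $m$ and the two intervals shows that the dichotomy holds for all pairs in $\mathcal T_x$ with probability $1-O(1/\log d)$. The theorem follows from (3) and Lemma 7.1(b). ∎

### 7.3 From Pairs to Joint Independence

Say that $m$ and $j$ are *close* if $q_{mj}>(1+q)/2$. By Section 7.2 and the triangle inequality for Hamming distance, closeness is an equivalence relation on $\mathcal T_x$ with probability tending to one. Call its classes *clusters*. Overlaps are $1-o_p(1)$ within clusters and $q+o_p(1)$ between them. A set is *separated* if no two of its members are close.

Write $Y_k=e_k|Y_k|$, where $e_k$ is a fair sign even when $Y_k=0$, and regard $e_k$ as part of $Y_k$. Put

$$t_k=|T_k|,\qquad\sigma_{mk}=c_{mk}e_k,\qquad u_{mk}=\sigma_{mk}-t_k,\qquad M_\phi(\mathcal S)=\frac1d\sum_k\phi(|Y_k|)\prod_{m\in\mathcal S}u_{mk}.$$

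**Lemma 7.3.** *For fixed $r\ge1$, $x$ and bounded measurable $\phi$, the maximum of $|M_\phi(\mathcal S)|$ over separated $\mathcal S\subset\mathcal T_x$ of size $r$ tends to zero in probability.*

The statement then also holds for uniformly convergent sequences $\phi_d$, which allows $\phi$ to depend on $\theta_d$.

*Proof.* For $r=1$, the summands are iid, bounded and centered under $P_m$. Hoeffding's inequality gives

$$\sum_mP(\xi_m\ge-x,\ |M_\phi(\{m\})|>\epsilon)\le2\sqrt d\,e^{x-cd}\to0.$$

It follows that, uniformly over pairs in $\mathcal T_x$ that are not close,

$$d^{-1}\sum_ku_{mk}u_{jk}=q_{mj}-q+o_p(1)=o_p(1).\tag{11}$$

Let $r\ge2$, and assume the lemma for all smaller sizes. Let $\mathcal E$ be the event that some separated $r$-set in $\mathcal T_x$ has $|M_\phi|>\epsilon$.

**Step 1: Resampling.** Choose $A$ with $P(|Y|>A)\le(1-q)/8$ and $P(0<|Y|\le A)>0$. Let $\mathcal A=\{k:|Y_k|\le A\}$. Pick $K$ indices independently and uniformly from $\mathcal A$, and redraw those observations from the law of $Y$ given $|Y|\le A$. Call the result $\mathbf Y'$, and mark its associated quantities by primes.

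The vectors $\mathbf Y,\mathbf Y'$ are exchangeable, jointly with the indices. We keep $K$ fixed as $d\to\infty$, so repeated indices have probability $o(1)$ and can be ignored. Note that $\mathcal T_x\subset\mathcal T'_{x+CK}$.

Label a separated set as $1,\dots,r$. At a selected coordinate, whose index we suppress, define

$$B_m=\frac{1+c_mT}{1+c_mT'},\qquad Z=\frac{(T-T')(c_r-c_1)}{B_1}.$$

These variables are bounded, and $\xi_m-\xi_m'$ is the sum of $\log B_m$ over the selected coordinates. Let $\Sigma$ be the sum of $Z$ over them. We study $\Sigma$ first given $\mathbf Y$ and then given $\mathbf Y'$.

**Step 2: Given $\mathbf Y$.** We have

$$Z=\frac{(T-T')(1-TT')(c_r-c_1)+(T-T')^2(1-c_1c_r)}{1-T^2}.$$

Here $T'$ is symmetric, with second moment $v_0\ge c$. Averaging over $T'$ turns the first term into $(1+v_0)t(u_r-u_1)/(1-t^2)$. Its average over $\mathcal A$ is $o_p(1)$, by the case $r=1$. The second term becomes at least $v_0(1-c_1c_r)$. Its average over $\mathcal A$ is bounded below, by separation and the choice of $A$.

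So $E[Z\mid\mathbf Y]\ge3\kappa-o_p(1)$, for a constant $\kappa>0$ independent of $K$. On $\mathcal E$, select one offending set as a function of $\mathbf Y$. For large $K$, Hoeffding's inequality gives

$$P(\mathcal E,\ \Sigma\ge2\kappa K)\ge\tfrac12P(\mathcal E)-o(1).\tag{12}$$

**Step 3: Given $\mathbf Y'$.** Fix a separated tuple in $\mathcal T'_{x+CK}$. With $s=e'T$, we have

$$B_m=1+\frac{s-t'}{1-t'^2}\,u_m',\qquad B_1Z=(s-t')(u_r'-u_1').$$

Let $\Pi=B_1\cdots B_{r-1}$. Expand $\Pi-1$ and $\Pi Z$ in the variables $u'_m$. Every term is a product over a nonempty *proper* subset of $\{1,\dots,r\}$, with a bounded coefficient depending only on $s$ and $t'$. Since $s$ is a fresh variable, the induction hypothesis gives

$$E[\Pi\mid\mathbf Y']=1+o_p(1),\qquad E[\Pi Z\mid\mathbf Y']=o_p(1),$$

uniformly over tuples. Thus, for a small constant $\eta>0$, we have $E[\Pi e^{\eta Z}\mid\mathbf Y']\le e^{\eta\kappa}$ with probability tending to one. By Markov's inequality, the conditional probability that $\xi_1,\dots,\xi_{r-1}\ge-x$ and $\Sigma\ge2\kappa K$ is then at most

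$$e^{-\eta\kappa K}\prod_{m<r}e^{x+\xi_m'}.$$

**Step 4: Counting.** The offending set satisfies $|M'_\phi|\ge\epsilon/2$. Fix its first $r-1$ members, and suppose there are $N$ possible last members, from different clusters. The Cauchy-Schwarz inequality, applied to a signed sum of their vectors $u'_j$, and (11) give

$$(N\epsilon/2)^2\le C\big(N+N^2o_p(1)\big).$$

So $N\le C/\epsilon^2$. With probability tending to one, all words in each cluster agree at the selected coordinates. It therefore suffices to consider one possible last member from each of these clusters.

By (4), the sum of $e^{\xi'_m}$ over $\mathcal T'_{x+CK}$ is at most $K^2$, except with probability $C/K$. A union bound and (12) now give

$$\limsup_{d\to\infty}P(\mathcal E)\le C/K+CK^{2r}e^{-\eta\kappa K},$$

where $C$ does not depend on $K$. Let $K\to\infty$. ∎

### 7.4 Proof of Theorem 3.1 and Corollary 3.1

Fix a compact interval $J\subset(0,\infty)$ with $P(|Y|\in J)>0$. Choose $K$ indices $k_i$ independently and uniformly among those with $|Y_k|\in J$, and flip those signs in turn. Given $|\mathbf Y|$, the resulting count $F'$ has the same law as $F$, and the threshold in (3) is unchanged. When the indices are distinct, the new values are

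$$\xi_m'=\xi_m-2\theta_d\sum_{i=1}^K\sigma_{mk_i}y_i,\qquad y_i=|Y_{k_i}|.$$

Let $\mathcal G$ be the event that $\zeta\ge-x$, that $\max_m\xi_m\le x$, and that $\mathcal T_{x+CK}$ has at most $N$ members and splits into clusters. On $\mathcal G$, only these members can contribute to $F'$. Members of one cluster have the same $K$ signs, with conditional probability $1-o_p(1)$.

Define $\tilde F$ by the same formulas, but give the clusters independent signs, with mean $\tanh\theta_dy_i$ at step $i$. We claim that, on $\mathcal G$, the laws of $F'$ and $\tilde F$ given $\mathbf Y$ differ by $o_p(1)$ in total variation.

To see this, write $1_{\{\sigma=\pm1\}}=(1\pm t\pm u)/2$ and multiply over cluster representatives. By Lemma 7.3, the two models give the same probability, up to $o_p(1)$, to the event that $y_i$ lies in a given interval and the signs have a given pattern. Finite bracketing, as in the Glivenko-Cantelli theorem, makes this uniform over intervals. Now replace the $K$ steps one at a time. When the pattern, the other steps and the $V_m$ are fixed, the count is a step function of $y_i$ with at most $2N+1$ pieces. This proves the claim.

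Given $\mathbf Y$ and the $y_i$, we have $\tilde F=\sum_{\mathcal C}\tilde F_{\mathcal C}$, a sum of independent contributions from the clusters. A cluster can contribute only if $\theta_d\sum_i\sigma_iy_i\le x$. The summands are bounded and have means at least $c$. So this has probability at most $\delta_K$, where $\delta_K\to0$ as $K\to\infty$ for fixed $x$. Put

$$\Lambda_j=1_{\mathcal G}\sum_{\mathcal C}P(\tilde F_{\mathcal C}=j\mid\mathbf Y,y_1,\dots,y_K),\qquad j\ge1.$$

Both counts are at most $N$ on $\mathcal G$, so the claim gives

$$E\Big[\sum_jj\Lambda_j\,\Big|\,|\mathbf Y|\Big]\le\lambda+o_p(1).$$

A count that is nonzero with probability $p$ is within $p^2$, in total variation, of the corresponding compound Poisson variable. Hence the conditional law of $F$ is within

$$P(\mathcal G^c\mid|\mathbf Y|)+\delta_K\lambda+o_p(1)$$

of the mixed compound Poisson law defined by the $\Lambda_j$. Multiplying the $\Lambda_j$ by a factor $1-o_p(1)$ puts this law in $\mathcal M_\lambda$.

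By Lemma 7.1, the expected error becomes arbitrarily small on choosing $x$, then $K$, then $N$ large. Averaging over $|\mathbf Y|$ gives the unconditional statement. If the overlaps stay away from 1, the clusters are singletons with probability tending to one. This proves the theorem.

For the corollary, put $\Lambda=\sum_j\Lambda_j$. A law in $\mathcal M_\lambda$ gives mass $E[e^{-\Lambda}]$ to zero, and

$$E[e^{-\Lambda}]-e^{-\lambda}=e^{-\lambda}(\lambda-E[\Lambda])+E\big[e^{-\Lambda}-e^{-\lambda}(1+\lambda-\Lambda)\big].$$

Both terms are nonnegative, which gives (2). If their sum tends to zero, then $\Lambda\to\lambda$ in probability and $E[\sum_j(j-1)\Lambda_j]\to0$. So the limit is Poisson. The converse is immediate. ∎

### 7.5 Proof of Theorem 4.1

Put $\lambda=n(1-\Phi(u))$. The excess of $E[X_{(n)}]$ over its iid value is

$$\int_{-\infty}^\infty\big[\Phi(u)^n-P(F_\lambda=0)\big]\,du.$$

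Since $P(F_\lambda=0)\ge1-\lambda$, the integrand is at most $\min(\lambda^2,e^{-\lambda})$. By (2), its positive part tends to zero for each fixed $\lambda$. For $\lambda\le\sqrt n$, the bound $1-\Phi(u)\le\varphi(u)/u$ gives $|du|\le C\,d\lambda/(\lambda\sqrt{\log n})$. Over the remaining range, the integral of $\Phi(u)^n$ is $O(e^{-c\sqrt n})$. Dominated convergence and (1) give the bound on the mean.

For fixed $\lambda<\log2$, (2) gives $P(F_\lambda=0)>1/2$ eventually, which proves the bound on the median.

A uniformly random design has iid scores. So some deterministic design has mean at least the iid mean. Likewise, for each $\lambda>\log2$, some design has $P(F_\lambda=0)\le e^{-\lambda}<1/2$. This proves sharpness. ∎

### 7.6 Proof of Proposition 5.1

Reveal the coordinates in random order. Let $\mathcal N_i$ be the set of words matching the first $i$ signs, so that $E|\mathcal N_i|=n2^{-i}$. For a set $\mathcal S$ of words, let $\pi_{\mathcal S}$ be the fraction of unrevealed coordinates on which they all agree. Since $d-t\to\infty$, this changes by $o(1)$ over any bounded number of steps up to time $t$.

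At the next step, all of $\mathcal S$ survives with probability $\pi_{\mathcal S}/2$. Because the alphabet is binary, all of $\mathcal S$ is also *eliminated* with probability $\pi_{\mathcal S}/2$.

Fix $t-i$, $r$ and $\epsilon\in(0,1)$. Except with probability $C/K$, we have $|\mathcal N_{i-K}|\le K2^K$. Hence the probability that $\mathcal N_i$ contains an $r$-set with $\pi_{\mathcal S}/2\le(1-\epsilon)2^{-r}$ is at most

$$C/K+K^r(1-\epsilon)^K+o(1).$$

Here $K$ is arbitrary and $|\mathcal N_i|=O_p(1)$. So every $\mathcal S\subset\mathcal N_i$ is eliminated at the next step with probability at least $2^{-|\mathcal S|}-o_p(1)$, uniformly in $\mathcal S$.

Now form $\mathcal S$ by keeping each member of $\mathcal N_i$ independently with probability $s$. This gives

$$E(1-s)^{|\mathcal N_{i+1}|}\ge E(1-s/2)^{|\mathcal N_i|}-o(1).$$

Start from $s=1$, iterate $K$ times, and apply Jensen's inequality:

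$$P(\mathcal N_t=\emptyset)\ge(1-2^{-K})^{\lambda2^K}-o(1).$$

Let $K\to\infty$. ∎

### 7.7 Proof of Theorem 5.1

The standard random coding bound and converse give $\log\bar n=dC_0+O(\sqrt d)$, where $C_0$ is the capacity; see Polyanskiy, Poor and Verdú (2010). Fix $\eta>0$ and put $n=\lceil e^\eta\bar n\rceil$.

First assume (A1). Then (A2) holds, and we take $\theta_d=1$. Given $|\mathbf Y|$, let $g(u)$ be the largest $l$ with $P(L_1\ge l\mid|\mathbf Y|)\ge u$. Then $L_m=g(U_m)$ almost surely, and $g(u)=G([u,1])$ for a positive measure $G$. The success probability of maximum likelihood decoding is

$$P_c=\frac1nE[\max_mL_m]=\frac1nE\int P(F_{nv}>0\mid|\mathbf Y|)\,G(dv).$$

For a random code, its expectation is

$$\bar P_c(n)=\frac1nE\int[1-(1-v)^n]\,G(dv)=E\int_0^1g(u)(1-u)^{n-1}du.\tag{13}$$

Put $\Delta(\lambda)=(e^{-\lambda}-P(F_\lambda=0\mid|\mathbf Y|))^+$. Then $\Delta(\lambda)\le\min(\lambda^2,e^{-\lambda})$. By (2) and monotonicity in $\lambda$, $\Delta\to0$ in probability, uniformly on compact sets.

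Except with probability $e^{-cd}$, at least $cd$ magnitudes lie in the interval $J$ of Section 7.4. Apply the Berry-Esseen theorem to those coordinates, conditionally on $|\mathbf Y|$. As in (4), we get $P(L_1\ge l\mid|\mathbf Y|)\le C/(l\sqrt d)$, and hence $g(v)\le C/(v\sqrt d)$. Splitting the integral into dyadic blocks and using dominated convergence,

$$P_c-\bar P_c(n)\le\frac C{\sqrt d}\,E\sum_{i\in\mathbb Z}2^{-i}\sup_{2^i\le\lambda\le2^{i+1}}\Delta(\lambda)+e^{-cd}=o(d^{-1/2}).\tag{14}$$

On the other hand, Lemma 7.1(b), with $\bar n$ in place of $n$, gives $E[g(2/\bar n)]\ge c\bar n/\sqrt d$. Keeping only $1/\bar n\le u\le2/\bar n$ in the difference of the integrals (13), we get

$$\bar P_c(\bar n+1)-\bar P_c(n)\ge c_\eta/\sqrt d,\qquad c_\eta>0.\tag{15}$$

By (14) and (15), every code of size $n$ has $P_c<\bar P_c(\bar n+1)<1-\varepsilon$ for large $d$. The optimal success probability does not increase with the size, since one may discard the worst word. So $n^*<n$. As $\eta$ is arbitrary, the theorem follows under (A1).

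For the erasure channel, condition on the number $t$ of unerased coordinates. The same formulas hold with $G=2^t\delta_{2^{-t}}$. The binomial probabilities of $t$ are at most $C/\sqrt d$, so

$$P_c-\bar P_c(n)\le\frac C{\sqrt d}\sum_t\frac{(e^{-\lambda_t}-P(\mathcal N_t=\emptyset))^+}{\lambda_t},\qquad\lambda_t=n2^{-t}.$$

Proposition 5.1 and the same domination give (14). The value $t=\lfloor\log_2(\bar n/2)\rfloor$ has probability at least $c/\sqrt d$, which gives (15). The conclusion follows as before. ∎
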